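# How the exposure distribution limits instrumental variables estimation with competing risk data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinussen and Vansteelandt proposed a recursive instrumental variables estimator of exposure effects on cause-specific hazards. It needs no model for the exposure, but its root-$n$ theory assumes the exposure to be bounded. We determine how far this assumption can be relaxed. We consider a non-negative exposure $X$ with finite variance, a bounded instrument that remains relevant throughout follow-up, bounded effects, and hazards that grow at most linearly in $X$. If the cumulative effect summed over causes is at most $b$, the unmodified estimator converges at the rate $r_n$ that solves $nr_n^2=E\min(e^{bX},nr_n)$. For a binary instrument and no covariates, this rate is minimax for every such exposure distribution. In that setting, root-$n$ estimation is possible if and only if $Ee^{bX}<\infty$, and no polynomial rate is attainable for a lognormal exposure. If, in the same setting, the effects are known to be constant, root-$n$ estimation is possible if and only if $X$ has some exponential moment, and we find the minimax rate under a regularity condition on the tail. In an example without confounding, the recursive estimator has a shifted Cauchy limit.

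*Keywords:* Competing risk; Heavy tail; Instrumental variable; Minimax lower bound; Structural cumulative survival model.

## 1 Introduction

Instrumental variables (IVs) make it possible to learn about exposure effects when some confounders are unmeasured. Many exposures studied in this way, such as biomarker concentrations or alcohol intake, are non-negative and strongly skewed. Methods that leave the exposure distribution unspecified are therefore attractive.

For event times, Tchetgen Tchetgen et al. (2015) and Li, Fine and Brookhart (2015) gave two-stage estimators under additive hazard models, and Ying, Xu and Murphy (2019) treated competing risks by a two-stage method. These approaches rest on a model for the exposure. Martinussen et al. (2017) avoided such a model by means of a recursive estimator, which Martinussen and Vansteelandt (2018) extended to cause-specific hazards. Ying and Tchetgen Tchetgen (2023) and Li, Deng and Zhang (2026) have since developed related estimators for time-varying treatments, the latter with competing risks. The large sample results in this line of work are root-$n$ Gaussian limits. We know of no lower bound in terms of the exposure distribution.

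Martinussen and Vansteelandt stress that their estimator can be used with any type of exposure, yet condition (i) of their Appendix requires the exposure to be bounded. We ask whether a better proof, or a better estimator, could remove that condition. Under the conditions of Section 2, boundedness can be replaced by one exponential moment. For a binary instrument without covariates, nothing weaker gives the root-$n$ rate, and their estimator attains the optimal rate whether or not that moment is finite. The order of the moment is set by the effect on both causes together. An effect on the competing event alone can thus prevent root-$n$ inference on the event of interest.

The closest results concern inverse probability weighting under limited overlap. Khan and Tamer (2010) showed that the root-$n$ rate can fail there, and Ma and Wang (2020) derived stable limits. Minimax bounds were given by Wang, Agarwal and Dudík (2017), Ma et al. (2022) and Mou et al. (2023). We borrow from this literature the truncation of weights and the idea of perturbing the law where the weights are large. Its results do not apply directly, for two reasons. Our weights are exponential in the unknown parameter, and their expectation can be infinite arbitrarily close to its true value. Moreover, the alternatives in a lower bound must satisfy the structural model and the IV assumption exactly.

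Section 2 sets out the model and the construction behind the lower bounds. Section 3 states the rates, Section 4 gives examples, and Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2 Model specification and estimation

Let $\tilde T$ be the time to the first of two competing events, let $\delta\in\{1,2\}$ be its type, and let $(\tilde T^x,\delta^x)$ be their values when the exposure is set to $x$. The baseline data $V=(X,G,L)$ comprise the exposure, the instrument and covariates. The law of $V$ is fixed throughout, with
$$X\ge0,\qquad EX^2<\infty,\qquad 0\le G\le1 .$$
Put $Z=G-E(G|L)$ and $\bar F(x)=P(X>x)$. The IV assumption is that $(\tilde T^0,\delta^0)$ is independent of $G$ given $L$.

Let $\alpha_j(t)=\alpha_j(t,V)$ be the cause-$j$ hazard of $(\tilde T^0,\delta^0)$ given $V$. In the structural model of Martinussen and Vansteelandt (2018), the corresponding hazard of $(\tilde T,\delta)$ is
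$$\lambda_j(t)=\alpha_j(t)+\beta_j(t)X,\qquad j=1,2.\tag{1}$$
The targets are $B_j(t)=\int_0^t\beta_j(s)\,ds$. A symbol without its cause index denotes the sum over causes, so that $B=B_1+B_2$. Our lower bounds use only the narrower model
$$\lambda_j(t|X,G,U)=\psi_j(t,U)+\beta_j(t)X,\qquad\psi_j\ge0,\tag{2}$$
with an unmeasured confounder $U$ that is independent of $G$.

The censoring time $C>0$ is independent of $(\tilde T,\delta)$ given $V$, and of $(X,G)$ given $L$. Let $T=\min(\tilde T,C)$, $R(t)=I(T\ge t)$ and $N^j(t)=I\{\tilde T\le\min(t,C),\,\delta=j\}$. Define
$$W(t)=R(t)e^{B(t)X},\qquad S(t)=\exp\Big\{-\int_0^t\alpha(s)\,ds\Big\}.$$
Then
$$E\{W(t)|V\}=S(t)P(C\ge t|L),\qquad E\{ZW(t)\alpha_j(t)\}=0,\tag{3}$$
the latter for almost all $t$. Indeed, the integral of the last expectation over an interval is the mean of $Z$ times a function of $(\tilde T^0,\delta^0,L)$.

We observe $n$ independent subjects on $[0,\tau]$ and write $\mathbb P_n$ for the sample average. The recursive estimator is
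$$\hat B_j(t)=\int_0^t\frac{\mathbb P_n\{\hat Z\hat W(s)\,dN^j(s)\}}{A(s)},\qquad \hat W(s)=R(s)e^{\hat B(s-)X},\qquad A(s)=\mathbb P_n\{\hat ZX\hat W(s)\},\tag{4}$$
where an increment is set to zero if $A(s)=0$. The $\hat Z_i\in[-1,1]$ are functions of $V_1,\dots,V_n$, assumed to satisfy $\max_i|\hat Z_i-Z_i|=O_p(n^{-1/2})$. Without covariates we take $\hat Z_i=G_i-\bar G$.

Fix $b>0$, $K\ge b/\tau$ and $0<\nu<E(ZX)$. Let $\mathcal P$ be the set of laws as above that satisfy, for $t\le\tau$ and $j=1,2$,

- **(A1)** $|\beta_j(t)|\le K$ and $\alpha_j(t)\le K(1+X)$;
- **(A2)** $a(t):=E\{ZXW(t)\}\ge\nu$;
- **(A3)** $B(t)\le b$.

Condition (A1) lets the confounding grow with the exposure as fast as the causal effect does. Condition (A2) is the relevance condition of Martinussen and Vansteelandt, imposed only at the true parameter. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

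We now construct pairs of laws that differ observably only in how events are attributed to causes. Suppose that $G\in\{0,1\}$ and that there are no covariates. Let $F_g$ be the law of $X$ given $G=g$, and put
$$\Delta=E(X|G=1)-E(X|G=0)>0,\qquad\beta_0=b/\tau .$$
We call $P_0,P_1\in\mathcal P$ a *relabelling pair with effect $\theta(t)$* if

- both satisfy (2), have $C=\tau$, and give the same law to $(\tilde T,X,G)$;
- $(\beta_1,\beta_2)=(0,\beta_0)$ under $P_0$, and $(\beta_1,\beta_2)=(\theta,\beta_0-\theta)$ under $P_1$.

Let $\mathrm{TV}_n$ be the total variation distance between the two laws of the observed sample.

Take a function $v$ with $0\le v(t,x)\le1+x$ and $\int_0^\tau v(t,x)\,dt\le\tau+1$, and put $\omega=\gamma(1+v)$ for a constant $\gamma>0$. Let $E_{g,t}$ denote expectation under the law whose density with respect to $F_g$ is proportional to $\exp\{-2\int_0^t\omega(s,x)\,ds\}$. Put
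$$\Delta_m(t)=E_{1,t}\min(X,m)-E_{0,t}\min(X,m).$$
The densities lie between $e^{-2\gamma(\tau+1)}$ and $e^{2\gamma(\tau+1)}$. Hence, for all small $\gamma$ and all $m$ above some $m_0$, they lie in $[1/2,2]$ and $\Delta_m(t)\in[\Delta/2,2\Delta]$, whatever $v$ is.

**Proposition 1.** *Let $G$ be binary, with no covariates, and fix a sufficiently small $\gamma$, not depending on $v$. Suppose that $m\ge m_0$, that $0\le k(t,x)\le\omega(t,x)/2$, and that*
$$\theta(t):=\frac{E_{0,t}k(t,X)+E_{1,t}k(t,X)}{\Delta_m(t)}\le\min\Big(\beta_0,\frac{\gamma}{3m}\Big).\tag{5}$$
*Then there is a relabelling pair with effect $\theta$ such that*
$$\mathrm{TV}_n^2\le4nE\int_0^\tau e^{-\beta_0tX}\Big\{\frac{k(t,X)^2}{\omega(t,X)}+\theta(t)(X-m)_+\Big\}\,dt.\tag{6}$$

*Proof.* Let $X^0\sim F_0$, $X^1\sim F_1$ and $G$ be independent, and set $U=(X^0,X^1)$ and $X=X^G$. Define
$$\phi_g(t,x)=(2g-1)k(t,x)-\theta(t)\min(x,m).$$
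By the definition of $\theta$, the means $E_{0,t}\phi_0$ and $E_{1,t}\phi_1$ have a common value $\bar\phi(t)$. It lies in $[-\theta m,0]$ because $\phi_0\le0$ and $\phi_1\ge-\theta m$. Put
$$\psi=\omega(t,X^0)+\omega(t,X^1),\qquad\phi=\phi_0(t,X^0)+\phi_1(t,X^1)-\bar\phi(t).$$
Since $\psi\ge2\gamma$, we have $|\phi|\le\psi/2+3\theta m\le\psi$.

Take $\psi_1=\psi_2=\psi$ under $P_0$, and $\psi_1=\psi+\phi$, $\psi_2=\psi-\phi$ under $P_1$. Given $(U,G)$, generate $(\tilde T^x,\delta^x)$ with the non-negative hazards $\psi_j+\beta_jx$. Then (2) and the IV assumption hold. The total hazard is $2\psi+\beta_0x$ under both laws, so $(\tilde T,X,G)$ has the same law under both.

Condition on $G=g$, on $X=x$, and on survival to $t$ under any fixed exposure level. The unobserved $X^{1-g}$ then has the law defining $E_{1-g,t}$. So (1) holds, with
$$\alpha_1=\alpha_2=\omega(t,x)+E_{1-g,t}\,\omega(t,X)$$
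under $P_0$. Under $P_1$, the term $\phi_g(t,x)$ is added to $\alpha_1$ and subtracted from $\alpha_2$. In both cases $\alpha_j\lesssim\gamma(1+x)$ and
$$a(t)=\mathrm{var}(G)\,P(\tilde T^0>t)\,(E_{1,t}X-E_{0,t}X).$$
As $\gamma\to0$, this tends to $E(ZX)>\nu$ uniformly in $t$ and $v$. Thus (A1)–(A3) hold for small $\gamma$.

In passing from $P_0$ to $P_1$, the two observed hazards change by plus and minus $(2g-1)k+\theta(x-m)_+$. Make the change in two steps. For the first term use $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u$, where $u\ge\omega$. For the second use $(\sqrt u-\sqrt{u'})^2\le|u-u'|$. The common survival function is at most $e^{-\beta_0tx}$, so the squared Hellinger distance $\int(\sqrt{p_0}-\sqrt{p_1})^2$ for one subject is at most $1/n$ times the right side of (6). Finally, $\mathrm{TV}_n^2$ is at most $n$ times that squared distance (Tsybakov, 2009, Section 2.4). $\Box$

## 3 Large sample properties

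Define $r_n=r_n(b)$ as the positive solution of
$$nr^2=E\min(e^{bX},nr).\tag{7}$$
Equivalently, $r=E\min\{1,e^{bX}/(nr)\}$, where the right side is continuous and non-increasing in $r$. So the solution is unique, $r_n\ge n^{-1/2}$ and $r_n\to0$. Since $nr_n\to\infty$, equation (7) also gives
$$nr_n^2\to Ee^{bX}\in[1,\infty].$$

The first result says that (4) attains this rate, without trimming and without knowledge of $b$ or $\bar F$.

**Proposition 2.** *Uniformly over $\mathcal P$,*
$$\sup_{t\le\tau}|\hat B_j(t)-B_j(t)|=O_p(r_n),\qquad j=1,2.$$

The next result shows that the rate cannot be improved.

**Proposition 3.** *Let $G$ be binary, with no covariates, and let $\epsilon>0$.*

*(a) There is a $c>0$ such that, for all large $n$, some relabelling pair has $\mathrm{TV}_n\le\epsilon$ and $\int_0^\tau\theta(t)\,dt\ge c\,r_n(b)$.*

*(b) For each $b'\in(0,b)$, the same holds with $r_n(b')$ in place of $r_n(b)$ and with three further properties. The law $P_0$ is fixed and has constant $\psi_j$, hence no confounding. The $\psi_j$ under $P_1$ are uniformly bounded. The effect $\theta$ is a multiple, tending to zero, of one fixed infinitely differentiable function.*

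Under one of the two laws in (a), any estimator of $B_1(\tau)$ or $B_2(\tau)$ errs by at least $cr_n/2$ with probability at least $(1-\epsilon)/2$. Hence, **for a binary instrument without covariates, $r_n$ is the minimax rate over $\mathcal P$, and root-$n$ estimation is possible if and only if $Ee^{bX}<\infty$.**

The lower bound persists if the analyst is told the law of $(\tilde T,X,G)$ and the all-cause effect $B$. It also applies to testing $B_1\equiv0$, since the power of any test at $P_1$ exceeds its level by at most $\epsilon$.

The rate changes when the effects are known not to vary with time. Let $\mathcal P_{\rm const}$ consist of the laws in $\mathcal P$ with constant $\beta_1$ and $\beta_2$. For the exact rate we use the following condition, which holds for exponential, lognormal and finite-variance Pareto laws, and for Weibull laws with shape below one.

- **(T)** $\bar F$ is positive, and both $x\bar F(x)$ and $-x^{-1}\log\bar F(x)$ are non-increasing on some interval $[x_0,\infty)$.

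Under (T), $x\bar F(x)^2$ is continuous and strictly decreasing to zero on $(x_0,\infty)$. For large $n$ we may therefore define $x_n>x_0$ and $\rho_n$ by
$$x_n\bar F(x_n)^2=\frac{\log n}{n},\qquad\rho_n=\Big(\frac{x_n}{n\log n}\Big)^{1/2}.\tag{8}$$

**Proposition 4.** *Let $G$ be binary, with no covariates.*

*(a) An estimator of $\beta_j$ with error $O_p(n^{-1/2})$ uniformly over $\mathcal P_{\rm const}$ exists if and only if $Ee^{uX}<\infty$ for some $u>0$.*

*(b) Under (T), the minimax rate for $\beta_j$ over $\mathcal P_{\rm const}$ is $\rho_n$. It is attained by $\hat B_j(t_n)/t_n$, where $t_n=c\log n/x_n$ and $c>0$ is a sufficiently small constant.*

## 4 Examples

We first evaluate the rates for some common exposure distributions, and then study the estimator at one fixed law.

### 4.1 Rates for common exposure distributions

Table 1 follows from (7) and (8). For $r_n$ in the last three rows we also use $r_n\sim\bar F\{\log(nr_n)/b\}$, which is shown in the last part of the Appendix.

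**Table 1.** Order of the minimax error for a binary instrument without covariates, by marginal law of $X$.

| Exposure | Time-varying effects, $r_n$ | Constant effects, $\rho_n$ |
|---|---|---|
| Exponential, rate $\kappa>b$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Exponential, rate $\kappa=b$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| Exponential, rate $\kappa<b$ | $n^{-\kappa/(\kappa+b)}$ | $n^{-1/2}$ |
| $\bar F(x)=\exp(-x^\kappa)$, $0<\kappa<1$ | $\exp[-\{1+o(1)\}(\log n/b)^\kappa]$ | $n^{-1/2}(\log n)^{(1-\kappa)/(2\kappa)}$ |
| Lognormal, log-variance $\sigma^2$ | $\exp[-\{1+o(1)\}(\log\log n)^2/(2\sigma^2)]$ | $(n\log n)^{-1/2}e^{\sigma\sqrt{\log n}/2}$ |
| Pareto, index $\kappa>2$ | $(\log n)^{-\kappa}$ | $n^{-(\kappa-1)/(2\kappa-1)}(\log n)^{-\kappa/(2\kappa-1)}$ |

For an exponential exposure, the root-$n$ rate is lost once one standard deviation of exposure can divide the survival probability by $e$. In the last three rows, $r_n$ is slower than every power of $n$, however small $b$ is. In those rows $t_n\to0$, so the estimator of Proposition 4(b) uses a vanishing initial part of the follow-up.

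Proposition 3(b) shows that smooth effects and bounded confounding help little. They leave the order of $r_n$ unchanged for a Pareto exposure, and its exponent unchanged for an exponential one.

### 4.2 A fixed law without confounding

The slow rate is not only a worst-case phenomenon. Suppose that $G$ is binary with $P(G=1)=1/2$, that there are no covariates, and that $C=\tau$. Let $\alpha_1=\alpha_2=\alpha_0/2$ and $\beta_1=\beta_2=\beta_0/2$ be positive constants, with $b=\beta_0\tau$.

**Proposition 5.** *In this setting, assume that $\bar F(x+1)/\bar F(x)\to1$ and $P(G=1|X>x)\to1$ as $x\to\infty$. Then*
$$\frac{\Delta}{r_n}\Big(\hat B_1(\tau)-B_1(\tau),\ \hat B_2(\tau)-B_2(\tau)\Big)\longrightarrow\Big(1+\frac\pi2\mathcal C,\ 1-\frac\pi2\mathcal C\Big)$$
*in distribution, where $\mathcal C$ is standard Cauchy.*

The assumptions hold when $\log X$ is a positive multiple of $G$ plus an independent normal error. To first order, the error in the all-cause effect is then a deterministic upward bias. The Cauchy fluctuation arises only when that effect is divided between the causes. It is decided by the event types of a few heavily weighted subjects.

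## 5 Concluding remarks

A subject with exposure $x$ survives to time $t$ with probability at most $e^{-B(t)x}$. The IV assumption concerns the whole population, including highly exposed subjects who have all left the risk set by then. The rate $r_n$ measures the resulting loss of information. The problem does not arise for a binary exposure, as in the screening trial analysed by Martinussen and Vansteelandt.

Proposition 3 allows $F_1$ to be a known shift of $F_0$. Specifying the law of $X$ given $G$ therefore cannot by itself improve the rate. Any improvement from a two-stage method must come from further assumptions, such as those linking the first-stage error to the unmeasured confounder.

Our results concern rates in probability. They do not give optimal constants, or the sample size at which the slower rates become visible. Exposures that are unbounded below are not covered, and the window $t_n$ depends on the exposure tail. The restriction to a binary instrument in the lower bounds is substantive: with three levels, one may be able to discard the level at which the exposure is heavy-tailed and retain a relevant instrument.

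## Appendix: Large sample properties

Stochastic orders are taken along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. Write
$$D_j=\hat B_j-B_j,\qquad B^*(t)=\max_{s\le t}B(s)\in[0,2Kt],\qquad w(t)=e^{B^*(t)X}.$$
The processes $M^j(t)=N^j(t)-\int_0^tR\lambda_j\,ds$ are martingales in the observed filtration, with all baseline data included at time zero.

We use three bounds. First, $P\{R(t)=1|V\}\le1/w(t)$, because a subject at risk at $t$ was at risk at all earlier times. Applying this at the time when the continuous function $w$ crosses a level $y=y(V)>0$ gives
$$P\Big\{\sup_{s\le t}R(s)w(s)>y\,\Big|\,V\Big\}\le y^{-1}I\{w(t)>y\}.\tag{9}$$

Second, $W(t+)$ is a non-negative supermartingale starting at one. Doob's inequality gives, for $f\ge0$,
$$P\Big[\sup_{t\le\tau}\mathbb P_n\{f(X)W(t)\}>u\Big]\le Ef(X)/u.\tag{10}$$

Third, if functions $f_t$ are pointwise monotone in $t$ and $|f_t|\le Y$, then
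$$E\sup_t|\mathbb P_nf_t-Ef_t|\lesssim(EY^2/n)^{1/2}\tag{11}$$
with a universal constant. This is the maximal inequality for VC classes, applied to nested subgraphs (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

### Consistency

By (10), $\Gamma:=\sup_t\mathbb P_n\{(1+X)^2W(t)\}=O_p(1)$. Since $W(T\wedge\tau)=1+X\int_0^\tau\beta W\,ds$, we also have
$$\mathbb P_n\{(1+X)W(T\wedge\tau)\}\lesssim\Gamma.\tag{12}$$
Moreover,
$$\sup_t|\mathbb P_n\{\hat ZXW(t)\}-a(t)|=o_p(1).\tag{13}$$
To see this, replace $\hat Z$ by $Z$ at cost $O_p(n^{-1/2})\Gamma$. The contribution of $X>m$ is uniformly small for large $m$, by (10). On $X\le m$, the function $e^{uX}$ is uniformly Lipschitz in $|u|\le2K\tau$. It remains to apply (11) on a finite grid of values of $u$, treating the positive and negative parts of $Z$ separately.

Ordinary consistency would not control the factor $e^{D(t-)X}$. We show instead that $D(t-)X$ is small for every subject still at risk. Let
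$$g_n=E(X^2;\,X^2e^{2K\tau X}>n^{1/2}),\qquad\eta_n=\max(n^{-1/2},g_n^{1/2})\to0,$$
and define $\xi(t)>0$ by $\xi(t)^2e^{B^*(t)\xi(t)}=n\eta_n$. The function $\xi$ is continuous and non-increasing, and $\xi(\tau)\to\infty$. Consider the conditions

1. $R_i(t)X_i\le\xi(t)$ for all $i$;
2. $\xi(t)|D(t-)|\le1$;
3. $A(t)\ge\nu/2$.

By (9) with $y=n\eta_n/X^2$, condition 1 fails at some $t\le\tau$ with probability at most $g_n/\eta_n\to0$. Under conditions 1 and 2,
$$\hat W\le eW,\qquad|\hat W-W|\le e|D(t-)|XW.\tag{14}$$

Let $J(t)$ be the predictable indicator that all three conditions hold at $t$, and put
$$\mathcal M_j(t)=\int_0^t\frac JA\,\mathbb P_n(\hat Z\hat W\,dM^j),\qquad\mathcal S_j(t)=\int_0^t\frac JA\,\mathbb P_n(\hat ZW\alpha_j)\,ds.$$
If $J=1$ on $[0,t]$, then (1) and (4) give
$$D_j(t)=\mathcal M_j(t)+\mathcal S_j(t)+\int_0^tA^{-1}\mathbb P_n\{\hat Z(\hat W-W)\alpha_j\}\,ds.$$
By (14), the last integrand is bounded by a constant times $\Gamma|D(s-)|$. Gronwall's inequality then yields, for a constant $c_1$,
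$$|D_1(t)|+|D_2(t)|\le e^{c_1\Gamma}\sup_{s\le t}\sum_j\{|\mathcal M_j(s)|+|\mathcal S_j(s)|\}.\tag{15}$$

When $X\le\xi$ we have $\xi^2W\le n\eta_n$. Hence
$$E\Big\langle\int\xi\,d\mathcal M_j\Big\rangle(\tau)\lesssim\eta_n\int_0^\tau E(W\lambda_j)\,ds\lesssim\eta_n.$$
As in the Hájek–Rényi inequality, integration by parts gives $\sup_t\xi|\mathcal M_j|\le2\sup_t|\int_0^t\xi\,d\mathcal M_j|$. This is $o_p(1)$ by Doob's inequality.

In $\mathcal S_j$ we may insert $I(X\le\xi)$. Separating mean and variance and using (3), we obtain for almost all $s$
$$\xi\,E\big|\mathbb P_n\{ZW\alpha_jI(X\le\xi)\}\big|\lesssim E\{X(1+X);\,X>\xi(\tau)\}+\eta_n^{1/2}\to0.$$
Replacing $Z$ by $\hat Z$ costs $O_p(n^{-1/2})\xi(0)\Gamma=O_p(\eta_n^{1/2})$. Since $\xi$ is non-increasing, it follows that $\sup_t\xi|\mathcal S_j|=o_p(1)$. For the same reason, $\xi(t)$ times the right side of (15) is $o_p(1)$ uniformly in $t$.

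With probability tending to one, therefore, this product is below $1/2$ and condition 1 holds throughout. By (13), (14) and $\xi(\tau)\to\infty$, we may also assume that condition 2 implies condition 3. Let $t^*$ be the supremum of the times up to which condition 2 holds. By left-continuity it holds on $[0,t^*]$, so (15) gives $\xi(t^*)|D(t^*)|\le1/2$. Right-continuity of $D$ forces $t^*=\tau$. We conclude that
$$P(J\equiv1)\to1,\qquad\sup_t\xi(|D_1|+|D_2|)=o_p(1),\qquad\sup_t|A-a|=o_p(1).\tag{16}$$

### Rate of convergence

**Lemma.** *Let $0<t_n\le\tau$ and $q=\min\{1,t_n(1+X)\}$. Suppose that $r\ge1/n$, which may depend on $n$, satisfies*
$$E[q\min\{w(t_n),nr\}]\le nr^2.\tag{17}$$
*Then $\sup_{t\le t_n}|D_j(t)|=O_p(r)$.*

Proposition 2 is the case $t_n=\tau$, $r=r_n$, because $w(\tau)\le e^{bX}$.

*Proof.* By (15) and (16), it suffices to bound $\mathcal M_j$ and $\mathcal S_j$ on $[0,t_n]$. Fix $H\ge e$ and put $y=Hnr$. If $w(t_n)>y$, then $2Kt_nX>1$, so $q$ is bounded away from zero. Thus (17) gives
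$$P\{w(t_n)>y\}\lesssim r.\tag{18}$$
By (9), the probability that some subject is at risk at a time $t\le t_n$ with $w(t)>y$ is $\lesssim nr/y=1/H$. Outside this event we may multiply each subject's contribution to $\mathcal M_j$ and $\mathcal S_j$ by $\iota(t)=I\{w(t)\le y\}$. It is enough to show that the resulting processes are $O_p(r)$ for each fixed $H$.

Let $\bar w=\min\{w(t_n),y\}$. Then $E(q\bar w)\le Hnr^2$, and
$$\int_0^{t_n}\alpha S\,ds=1-S(t_n)\lesssim q,\qquad\bar w-1\le\bar w\min(1,\log\bar w)\lesssim q\bar w.$$
The set $\{\iota=1\}$ is an initial interval, and $e^{BX}S\lambda=(e^{BX}S)'+2e^{BX}S\alpha$. Consequently,
$$E\Big(\int_0^{t_n}\iota W^2\lambda\,ds\,\Big|\,V\Big)\le\bar w-1+2\bar w\int_0^{t_n}\alpha S\,ds\lesssim q\bar w.$$
By (14) and Doob's inequality, the supremum of the truncated $|\mathcal M_j|$ has second moment $\lesssim Hr^2$.

For the other term, put $Y=\int_0^{t_n}\iota W\alpha\,ds$. Since $W(s)W(t)=e^{B(s)X}W(t)$ for $s<t$,
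$$E(Y^2|V)\le2\bar w\int_0^{t_n}\alpha(s)\int_s^{t_n}\alpha(t)S(t)\,dt\,ds\le2\bar w\int_0^{t_n}\alpha S\,ds\lesssim q\bar w.$$
Let $\Xi_j(t)=\mathbb P_n(\hat Z\int_0^t\iota W\alpha_j\,ds)$. Replacing $\hat Z$ by $Z$ costs $O_p(n^{-1/2})\mathbb P_nY=O_p(r)$. After this replacement, (3) bounds the absolute mean by $P\{w(t_n)>y\}$, which is $\lesssim r$ by (18). The centred process is $O_p(r)$ by (11), applied to the positive and negative parts of $Z$. Hence $\sup_{t\le t_n}|\Xi_j|=O_p(r)$.

When $J\equiv1$, the truncated $\mathcal S_j$ equals $\int A^{-1}d\Xi_j$. Integration by parts completes the proof, provided that the step function $A$ has total variation $O_p(1)$. This function changes when a subject leaves the risk set and when $\hat B$ jumps. By (16), with probability tending to one its variation is at most
$$e\,\mathbb P_n\{XW(T\wedge\tau)\}+e\,\Gamma\int_0^\tau|d\hat B|,\qquad\text{where}\quad\int_0^\tau|d\hat B|\le\frac{2e}{\nu}\,\mathbb P_nW(T\wedge\tau).$$
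Both terms are $O_p(1)$ by (12). $\Box$

### Lower bounds

We prove Proposition 3. Let $h(x)=\min\{1,e^{bx}/(nr_n)\}$. Then
$$Eh(X)=r_n,\qquad nE\{e^{-bX}h(X)^2\}\le1,\qquad E\{(1+X)h(X)\}=o(1/\log n).\tag{19}$$
The first relation is (7), and the second follows from $e^{-bx}h(x)\le1/(nr_n)$. For the third, split at $x=\log n/(4b)$. Below this point $h\le n^{-1/4}$, while $E(1+X;X>x)=o(1/x)$ because $EX^2<\infty$. Note also that (5) defines $\theta(t)\asymp Ek(t,X)$.

For (a), apply Proposition 1 with a constant $c\le1/2$ and
$$v(t,x)=(1+x)\,I\Big\{t\ge\tau-\frac{\tau}{2(1+x)}\Big\},\qquad k=c\gamma hv,\qquad m=\frac{4\log n}{b}.$$
By (19), $\sup_t\theta(t)=o(1/\log n)$, so the inequality in (5) holds for large $n$. Since $\int_0^\tau v\,dt=\tau/2$, we have $\int_0^\tau\theta\,dt\asymp cr_n$.

On the support of $v$ we have $e^{-\beta_0tx}\le e^{b/2}e^{-bx}$. Also $k^2/\omega\le c^2\gamma h^2v$. By (19), the first term of (6) is therefore $\lesssim c^2$. The effect $\theta$ vanishes before $\tau/2$ and is at most $\beta_0$, so the second term is at most $4ne^{-bm/2}=4/n$. Taking $c$ small proves (a).

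For (b), define $h$ with $b'$ in place of $b$. Let $\chi:[0,\tau]\to[0,1]$ be infinitely differentiable, not identically zero, and zero on $[0,b'/\beta_0]$. Take $v=0$, $k=c\gamma\chi(t)h(x)$ and $m=2\log n/b'$. Then $\theta$ is $\chi$ times a constant of order $cr_n(b')$, and (5) again follows from (19). On the support of $\chi$ we have $e^{-\beta_0tx}\le e^{-b'x}$, so (6) gives $\mathrm{TV}_n^2\lesssim c^2+1/n$. Finally, $\psi_j=2\gamma$ under $P_0$ and $\psi_j\le4\gamma$ under $P_1$. $\Box$

### Constant effects

We prove Proposition 4, starting with a construction common to both lower bounds. Let $\ell=2\log n/\beta_0$ and $v(t,x)=t^{-1}I(\ell<tx\le2\ell)$. This $v$ is admissible for large $n$, since $v\le x/\ell$ and $\int v\,dt\le\log2$. Put
$$\mu(t)=E[\{1+v(t,X)\}I(tX>\ell)]=\bar F(\ell/t)+t^{-1}P(\ell<tX\le2\ell).$$
Suppose that $s,\rho>0$ satisfy
$$ns\rho^2\le1,\qquad n\rho^3\le1,\qquad\mu(t)\ge\rho\quad\text{for }s<t\le\tau.\tag{20}$$
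We claim that, for small $c$ and large $n$, there is a relabelling pair with constant effect $\theta=c\rho$ and $\mathrm{TV}_n^2\lesssim c^2+1/n$. The constants do not depend on $s$ or $\rho$.

Take $m=\gamma/(3\theta)$. For $t\le s$, let $k=\theta\Delta_m(t)/2$. For $t>s$, let $k=\zeta(t)\,\omega\,I(tx>\ell)$, with $\zeta(t)$ chosen so that the ratio in (5) equals $\theta$. Then $\zeta(t)\lesssim\theta/\mu(t)\le c$, so Proposition 1 applies. Using $\bar F(m)\le EX^2/m^2$ in (6), we get
$$\mathrm{TV}_n^2\lesssim ns\theta^2+ne^{-\beta_0\ell}+n\theta\bar F(m)\lesssim c^2+n^{-1}+c^3,$$
which proves the claim.

*Part (a).* If $Ee^{uX}<\infty$, apply the Lemma with the fixed horizon $t=\min\{\tau,u/(2K)\}$ and $r=(Ee^{uX}/n)^{1/2}$. It shows that $\hat B_j(t)/t$ is uniformly root-$n$ consistent.

Otherwise, fix any $s\in(0,\tau)$ and put $\rho=(ns)^{-1/2}$. We must have $\bar F(\ell/s)\ge\rho$ for infinitely many $n$, or else $\bar F$ would decay exponentially. For large such $n$, (20) holds. This gives a lower bound of order $(ns)^{-1/2}$ with a constant free of $s$. Since $s$ is arbitrary, no estimator is uniformly root-$n$ consistent.

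*Part (b).* Under (T), $-\log\bar F(x)\lesssim x$ for large $x$, so $x_n\gtrsim\log n$. From $\bar F(x)\lesssim x^{-2}$ we get $x_n^3\lesssim n/\log n$, and hence $n\rho_n^3\to0$.

For the lower bound take $s=\ell/x_n$, so that $ns\rho_n^2=2/\beta_0$. Condition (T) gives $\bar F(2x)\le\bar F(x)/2$ for $x\ge x_0$. For large $n$ and $s<t\le\tau$, it follows that
$$\mu(t)\ge\frac{\bar F(\ell/t)}{2t}\ge\frac{x_n\bar F(x_n)}{2\ell}=\frac{\beta_0\rho_n}{4}.$$
So (20) holds with $\rho$ a small fixed multiple of $\rho_n$.

For the upper bound, note that $\bar F(x_n)\le n^{-1/3}$ for large $n$. By (T),
$$\bar F(x)\le\exp\{-x\log n/(3x_n)\},\qquad x_0\le x\le x_n.$$
Choose $c\le1/(24K)$ so small that $t_n=c\log n/x_n\le\tau$, and put $b_n=2Kt_n$. Then $w(t_n)\le e^{b_nX}$, and $\bar F(x)\le e^{-4b_nx}$ on $[x_0,x_n]$. Therefore
$$E(e^{2b_nX};X\le x_n)\le1+\int_0^{x_n}2b_ne^{2b_nx}\bar F(x)\,dx\le e^{2b_nx_0}+1.$$
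By the Cauchy–Schwarz inequality, the left side of (17) is at most $c_2t_n+nr\bar F(x_n)$ for a constant $c_2$.

Take $r=Ht_n\rho_n$. By (8), $r=Hc\bar F(x_n)$, $nr^2=H^2ct_n$ and $nr\to\infty$. So (17) holds for a large fixed $H$, and the Lemma gives $\hat B_j(t_n)/t_n-\beta_j=O_p(\rho_n)$. $\Box$

### The Cauchy limit

We prove Proposition 5. Here $a(t)=e^{-\alpha_0t}\Delta/4$, so the law belongs to $\mathcal P$ for suitable $K$ and $\nu$. The function $\Phi(u)=P(e^{bX}>u)$ is slowly varying. By Karamata's theorem (Feller, 1971, Section VIII.9), as $u\to\infty$,
$$E(e^{bX};e^{bX}\le u)=o\{u\Phi(u)\},\qquad E(e^{-bX};e^{bX}>u)=o\{\Phi(u)/u\}.\tag{21}$$
Put $y=nr_n$. Then (7) and (21) give $r_n\sim\Phi(y)$; this step uses only $\bar F(x+1)/\bar F(x)\to1$. Also $n^{-1/2}=o(r_n)$, because $Ee^{bX}=\infty$.

Given $V$, the variable $e^{(\alpha_0+\beta_0X)\tilde T}$ has density $u^{-2}$ on $[1,\infty)$. Let $Y$ now denote this variable times $I(\tilde T\le\tau)$. By (21),
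$$P(Y>u)=E(u^{-1}-e^{-\alpha_0\tau-bX})_+\sim\Phi(u)/u,$$
so $nP(Y>zy)\to1/z$ for every $z>0$. For $H\ge1$ we also have $E\{Y^2I(Y\le Hy)|X\}\lesssim Hy\,h(X)$. Truncating at $Hy$ and using (19), we obtain
$$\sum_iY_i^2=O_p(y^2),\qquad\sum_i(1+X_i)Y_i^2=o_p(ny).\tag{22}$$

Let $d_i$ be the jump of $\hat B$ at the event of subject $i$, with $d_i=0$ if that subject is censored. By (16) and $|Z_i|=1/2$,
$$|d_i|=\{1+o_p(1)\}\frac{2Y_i}{n\Delta}\quad\text{uniformly in }i.\tag{23}$$

*The difference of the errors.* The event types are fair coins, independent of the event times and baseline data, and the $d_i$ do not depend on them. Hence $D_1(\tau)-D_2(\tau)$ is distributed as $\sum_ie_i|d_i|$, with independent random signs $e_i$. By (22), (23) and the conditional Chebyshev inequality, this sum equals $2(n\Delta)^{-1}\sum_ie_iY_i+o_p(r_n)$.

The $e_iY_i$ are independent and symmetric, with regularly varying tails and $nP(Y>zy)\to1/z$. So $y^{-1}\sum_ie_iY_i$ converges to the symmetric stable law with Lévy measure $dz/(2z^2)$ (Feller, 1971, Section XVII.5). Its characteristic function is $e^{-\pi|u|/2}$. Thus
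$$\frac{\Delta}{2r_n}\{D_1(\tau)-D_2(\tau)\}\longrightarrow\frac\pi2\,\mathcal C\quad\text{in distribution}.\tag{24}$$

*The sum of the errors.* Let $\Psi(t)=\mathbb P_n\{\hat ZI(\tilde T>t)e^{\hat B(t)X}\}$, so that $\Psi(0)=0$. At the event of subject $i$ we have $n^{-1}\hat Z_i\hat W_i=d_iA$. The jump of $\Psi$ there is therefore
$$n^{-1}\sum_{l\ne i}\hat Z_l\hat W_l\,(e^{d_iX_l}-1-d_iX_l)-d_i^2X_iA.$$
By (16), with probability tending to one all these jumps are $\lesssim\Gamma(1+X_i)d_i^2$ in absolute value. Then (22) and (23) give $\Psi(\tau)=o_p(r_n)$. Expanding the exponential and using (13) and (16), we find
$$o_p(r_n)=\mathbb P_n\{ZW(\tau)\}+D(\tau)\{a(\tau)+o_p(1)\}.$$

By (21), with probability tending to one no subject has $W(\tau)>y$. The truncated average $\mathbb P_n\{ZW(\tau)I(e^{bX}\le y)\}$ has variance $o(r_n^2)$, again by (21). Its mean is
$$-e^{-\alpha_0\tau}E(Z;\,e^{bX}>y)\sim-e^{-\alpha_0\tau}r_n/2.$$
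Hence $\Delta D(\tau)/(2r_n)\to1$ in probability. Together with (24), this proves Proposition 5. $\Box$
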